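# The Cost of Proper Agnostic Process Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic process tomography asks for the best approximation of an unknown quantum channel from a given class. Wadhwa, Lewis, Kashefi and Doosti, who introduced the task, point out that its applications need proper learners. We determine what properness costs for unitary $k$-juntas, at error $\mathsf{opt}+\epsilon$ in normalized Frobenius distance. If $\mathsf{opt}\le\Delta$, then time $\mathrm{poly}(n)\,(1/\epsilon)^{O(k)}\,2^{O(\Delta^3/\epsilon)}$ suffices, and the last factor disappears when the unknown process is unitary. Under the quantum Gap Exponential Time Hypothesis (Gap-ETH), each of the two exponents is optimal up to a constant factor.

For the class of all $k$-qubit unitaries, we find a sharp threshold. For fixed $\gamma>0$, a channel within diamond distance $1/2-\gamma$ of a unitary can be properly learned in time $\mathrm{poly}(2^k,1/\epsilon)$. At distance $1/2+\gamma$, quantum Gap-ETH forces time $2^{\Omega(1/\epsilon)}$. For general channels and $\epsilon=2^{-12k}$, quantum ETH forces time $2^{4^{k-O(\sqrt k)}}$, which nearly matches exhaustive search. Finally, under quantum Gap-ETH, no proper 1-agnostic learner of channels by Clifford circuits with $t$ T gates matches the running time of the known improper one.

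## 1 Introduction

A quantum process that is promised to have a simple structure can often be learned quickly. For example, unitaries and channels acting on only $k$ of $n$ qubits can be learned with $2^{O(k)}\mathrm{poly}(1/\epsilon)$ queries [2, 3]. Real devices satisfy such promises only approximately. Wadhwa, Lewis, Kashefi and Doosti [1] therefore introduced *agnostic process tomography* (APT), in which the unknown channel is arbitrary and the learner competes with the best member of a class. The special case of an unknown unitary is *agnostic unitary estimation* (AUE).

They argue that running time is the main obstacle, and that applications need a *proper* learner, whose output belongs to the class. Several of their algorithms are improper. They leave open whether these can be made proper, and whether agnostic learners for juntas can match realizable ones. Dutt et al. [4] have since given proper learners for Clifford unitaries and for unitaries of high stabilizer dimension, provided that the unknown process is unitary. This excludes a noisy device, and leads to our question.

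> *How long does it take to find the unitary that best describes a noisy process?*

We show that, under standard exponential-time hypotheses, noise makes the dependence on accuracy exponential. This happens even for noise that is arbitrarily weak on average. For the class of all unitaries, it stops happening once the worst-case noise strength falls below $1/2$.

The closest earlier results concern quadratic optimization over unitaries. Lee and Watrous [5] proved this problem NP-hard at inverse-polynomial precision. Briët, Regev and Saket [6] found its optimal multiplicative hardness in the form of the noncommutative Grothendieck problem. For states, Bakshi et al. [7] proved that learning the closest product state is NP-hard. We therefore do not claim NP-hardness itself as new. Our contributions are the exponents, the algorithms that match them, and the threshold.

### 1.1 Proper Agnostic Process Tomography

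We measure error by the normalized Frobenius distance $d_F$ between superoperators. We identify a unitary with its channel, so global phases are ignored.

**Definition 1** (following [1]). Let $\mathsf{opt}=\min_{\mathcal E\in\mathcal C}d_F(\Phi,\mathcal E)$. A *1-agnostic learner* for $\mathcal C$ receives $\epsilon\in(0,1/2]$ and query access to a channel $\Phi$. With probability at least $2/3$, it outputs $\Phi'$ with $d_F(\Phi,\Phi')\le\mathsf{opt}+\epsilon$. It is *proper* if $\Phi'\in\mathcal C$.

All learners below are quantum and 1-agnostic. Let $\mathcal J_{n,k}$ be the class of $n$-qubit unitaries acting on at most $k$ qubits, and let $\mathsf U_k=\mathcal J_{k,k}$ be the class of all $k$-qubit unitaries. A hypothesis is given as a circuit, or as a set of qubits together with an explicit matrix.

### 1.2 Our Results

| Unknown process | Class | Time of a proper learner | Lower bound | Result |
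|---|---|---|---|---|
| Unitary | $\mathcal J_{n,k}$ | $\mathrm{poly}(n)(1/\epsilon)^{O(k)}$ | not $f(k)(n/\epsilon)^{o(k)}$ † | Thm. 1 |
| Channel, $\mathsf{opt}\le\Delta$ | $\mathcal J_{n,k}$ | $\mathrm{poly}(n)(1/\epsilon)^{O(k)}2^{O(\Delta^3/\epsilon)}$ | $2^{\Omega(\Delta^3/\epsilon)}$ | Thms. 2, 3 |
| Within $\frac12-\gamma$ of a unitary | $\mathsf U_k$ | $\mathrm{poly}(2^k,1/\epsilon,1/\gamma)$ | | Thm. 4 |
| Within $\frac12+\gamma$ of a unitary | $\mathsf U_k$ | $2^{O(k+1/\epsilon)}$ | $2^{\Omega(\gamma^4/\epsilon)}$ | Thms. 2, 4 |
| Channel, $\epsilon=2^{-12k}$ | $\mathsf U_k$ | $2^{O(k4^k)}$ | $2^{4^{k-O(\sqrt k)}}$ † | Thm. 5 |
| Channel | Clifford with $t$ T gates | | not $2^{O(n)+o(t^2+1/\epsilon)}$ | Cor. 1 |

**Table 1: Summary of results.** Bounds marked † assume quantum ETH, and the other lower bounds assume quantum Gap-ETH. In the lower bounds, $\Delta$ and $\gamma$ are arbitrary fixed constants. "Within" refers to diamond distance.

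These results limit improvements to [1] in three ways.

**Juntas.** The junta-channel learner of [1] has a factor $n^k$ in its running time. This cannot become $n^{o(k)}$ while the dependence on $\epsilon$ stays polynomial and the hypothesis stays on $k$ qubits.

**From states to processes.** The reduction from APT to agnostic state tomography in [1] has no proper 1-agnostic version with polynomial overhead. The pure state closest to a Choi state is its top eigenvector, which can be found in time $\mathrm{poly}(2^k,1/\epsilon)$. The closest unitary needs time $2^{\Omega(1/\epsilon)}$.

**Other classes.** On $k$ qubits, $\mathsf U_k$ is also the class of degree-$k$ unitaries from [1], and the class $\mathcal S_t$ of [4] with $t=k$. Hence the running time $\mathrm{poly}(n,(2^t/\epsilon)^{\log(1/\epsilon)})$ of [4, Theorem 1.2] cannot be extended from unknown unitaries to unknown channels.

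### 1.3 Proof Ideas

Minimizing $d_F$ over unitaries $U$ amounts to maximizing $\sum_i|\mathrm{tr}(K_i^\dagger U)|^2$, where the $K_i$ are Kraus operators of $\Phi$. With one Kraus operator, the answer is a polar decomposition.

**Dependence on accuracy.** We encode an $N$-clause formula as the question of whether a subspace of $\mathbb C^{O(N)}$ contains a vector with all entries of modulus one. This is in the spirit of the encoding of three-colouring in [5], but keeps a constant gap. A dephasing channel turns it into a fidelity gap of order $1/N$.

Our algorithm starts from the polar factor of the leading Kraus operator, studied in [8], and corrects it by subspace enumeration as in [9]. Trace preservation confines the correction to a sum of three small ellipsoids, which gives the exponent $\Delta^3/\epsilon$.

**The threshold.** We relax the search to all channels, which is a semidefinite program [10]. As in work on phase synchronization [11], we use a dual solution to show that the optimum has rank one. Here the dual solution defines an entangled input to $\Phi$. Below distance $1/2$, the output on every pure input has a nondegenerate top eigenvalue, and this forces rank one.

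**Dependence on $k$.** A diagonal $D\times D$ unitary holds only $D$ phases. Using Behrend's progression-free sets [12] in the manner of Ruzsa and Szemerédi [13], we make the orthogonality of rows enforce $D^{2-o(1)}$ separate modulus constraints.

### 1.4 Outlook

Our bounds are tight in one parameter at a time. We do not determine the joint dependence on $k$ and $\epsilon$ for $\mathsf U_k$ when $2^k\ll1/\epsilon\ll2^{12k}$. We also prove the threshold only for $\mathsf U_k$, and not for juntas with unknown support. Finally, the lower bounds concern error $\mathsf{opt}+\epsilon$. They do not exclude fast proper learners with error $\alpha\cdot\mathsf{opt}+\epsilon$ for fixed $\alpha>1$.

## 2 Preliminaries

### 2.1 Choi states and distance metrics

For $D\times D$ matrices, put $\langle A,B\rangle=\mathrm{tr}(A^\dagger B)/D$ and $\|A\|^2=\langle A,A\rangle$. The symbols $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual Frobenius, trace and operator norms. The Euclidean norm of a vector is $|z|$.

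Let $|\Phi^+\rangle$ be the maximally entangled state. Define
$$|v(A)\rangle=(A\otimes I)|\Phi^+\rangle,\qquad v(A)=|v(A)\rangle\langle v(A)|,\qquad v(\Phi)=(\Phi\otimes\mathcal I)(|\Phi^+\rangle\langle\Phi^+|).$$
Then $\langle v(A)|v(B)\rangle=\langle A,B\rangle$ and $\mathrm{tr}_1v(A)=(A^\dagger A)^T/D$. A matrix $\rho$ is the Choi state of a channel exactly when $\rho\succeq0$ and $\mathrm{tr}_1\rho=I/D$. Our distances are
$$d_F(\Phi,\Psi)=\tfrac1{\sqrt2}\|v(\Phi)-v(\Psi)\|_F,\qquad d_\diamond(\Phi,\Psi)=\tfrac12\|\Phi-\Psi\|_\diamond .$$

Write $F_\rho(A)=\langle v(A)|\rho|v(A)\rangle$ and $F_\Phi=F_{v(\Phi)}$. For a unitary $U$, expanding the square gives
$$d_F(\Phi,U)^2=\tfrac12\big(1+\mathrm{tr}\,v(\Phi)^2\big)-F_\Phi(U)\le1-F_\Phi(U).\tag{2.1}$$
For a class of unitaries, $F^*$ denotes the maximum of $F_\Phi$ over the class.

If $A=UQ$ with $U$ unitary and $Q\succeq0$, we call $U$ a *polar factor* of $A$. Among unitaries, it maximizes both $\mathrm{Re}\langle A,U\rangle$ and $|\langle A,U\rangle|$, and it minimizes $\|A-U\|$. As in [1], we treat matrix decompositions as polynomial-time operations and suppress their numerical error.

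### 2.2 Fourier spectrum of superoperators

For Pauli strings $\sigma_x$, the Fourier coefficients of $\Phi$ are $\hat\Phi(x,y)=\langle v(\sigma_x)|v(\Phi)|v(\sigma_y)\rangle$. One query gives a sample from the distribution $p(x)=\hat\Phi(x,x)$. Any coefficient can be estimated to within $\xi$, with failure probability $\delta$, using $O(\xi^{-2}\log(1/\delta))$ queries and $\mathrm{poly}(n)$ time per query [1, Section 3].

Let $\mathcal P_S$ be the set of strings supported in $S\subseteq[n]$. Projecting the qubit pairs outside $S$ onto $|\Phi^+\rangle$ gives
$$\rho_S=\langle\Phi^+_{S^c}|\,v(\Phi)\,|\Phi^+_{S^c}\rangle .$$
In the Pauli basis, this is the $\mathcal P_S\times\mathcal P_S$ block of $\hat\Phi$. We have $F_\Phi(A\otimes I)=F_{\rho_S}(A)$. Since $\rho_S$ is dominated by the marginal of $v(\Phi)$ on the pairs in $S$, we also have $\mathrm{tr}_1\rho_S\preceq I/2^{|S|}$.

### 2.3 Hardness assumptions

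We use the quantum versions of ETH [15] and Gap-ETH [16, 17]. Throughout, $\varphi$ is a 3-CNF formula with $N$ clauses.

* **Quantum ETH.** For some $c_0>0$, no bounded-error quantum algorithm decides satisfiability of $\varphi$ in time $O(2^{c_0N})$.
* **Quantum Gap-ETH.** For some $c_0,\mu>0$, the same holds under the promise that either $\varphi$ is satisfiable or every assignment violates at least $\mu N$ clauses.

The second implies the first. The first excludes quantum algorithms for $k$-Clique on $n$ vertices with running time $f(k)n^{o(k)}$, for every computable $f$. This follows from the deterministic reduction in [18].

## 3 Useful Lemmas

The first two lemmas are used for lower bounds, and the other three for algorithms.

**Lemma 1** (A learner decides a gap problem). *Let $\Phi$ be an explicitly given $n$-qubit channel with $\mathsf{opt}\le\Delta$ for a class of unitaries. Suppose that a proper learner succeeds on $\Phi$ in time $T$, with $\epsilon\le\min\{\Delta,g/(6\Delta)\}$. Then, given $F_0$, one can distinguish $F^*\ge F_0$ from $F^*\le F_0-g$ with bounded error in quantum time $\mathrm{poly}(T,2^n,1/g)$.*

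*Proof.* Simulate each query from a Stinespring dilation, with diamond error at most $1/(100T)$. By (2.1), a successful output satisfies
$$F_\Phi(U)\ge F^*-2\epsilon\,\mathsf{opt}-\epsilon^2\ge F^*-3\epsilon\Delta\ge F^*-g/2.$$
Compute $F_\Phi(U)$ to within $g/5$ and compare it with $F_0-3g/4$. Repeat and take the majority answer. ∎

**Lemma 2** (Encoding a formula in a subspace). *Given $\varphi$ and $M\ge9N$, one can construct in time $\mathrm{poly}(M)$ a subspace $L\subseteq\mathbb C^M$ with the following properties.*

1. *If $\varphi$ is satisfiable, then $L$ contains a vector in $\{1,-1,i\}^M$.*
2. *If every assignment violates at least $s$ clauses, then every $z\in L$ has at least $s$ coordinates with modulus outside $[0.99,1.01]$.*

*Proof.* We define $L$ as the image of a linear map. Its inputs are a number $z_0$, a number $x_v$ for each variable $v$, and a number $a$ for each clause. A positive literal has value $x_v$, and a negated literal has value $-x_v$. A clause with literal values $\ell_1,\ell_2,\ell_3$ receives its own nine coordinates:
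$$z_0,\qquad \ell_j,\qquad g_j=\frac{\ell_j+iz_0}{1+i}\quad(j=1,2,3),\qquad a,\qquad a'=\ell_1+\ell_2+\ell_3-z_0-a .$$
All remaining coordinates equal $z_0$.

Given a satisfying assignment, set $z_0=1$ and $x_v=\pm1$, where $+1$ means true. Then $g_j\in\{1,i\}$. Also $\ell_1+\ell_2+\ell_3-1\in\{-2,0,2\}$, so we can choose $a,a'\in\{\pm1\}$. This proves the first property.

For the second, multiply $z\in L$ by a phase so that $z_0\ge0$, and set $v$ to true when $\mathrm{Re}\,x_v>0$. Consider a clause whose nine coordinates have moduli in $[0.99,1.01]$. The identity
$$2z_0\,\mathrm{Im}\,\ell_j=2|g_j|^2-|\ell_j|^2-z_0^2$$
gives $|\mathrm{Im}\,\ell_j|\le0.05$, and hence $|\mathrm{Re}\,\ell_j|\ge0.98$. If all three literals were false, then $\mathrm{Re}(a+a')<-3.9$, whereas $|a+a'|\le2.02$. So each violated clause has a coordinate with modulus outside the interval. ∎

**Lemma 3** (Candidate supports). *For the class $\mathcal J_{n,k}$, one can compute in time $\mathrm{poly}(n)(1/\epsilon)^{O(k)}$ a list of $(1/\epsilon)^{O(k)}$ sets of size at most $k$. With probability at least $0.99$, some unitary $V$ supported on a listed set has $F_\Phi(V)\ge F^*-\epsilon^2/4$.*

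*Proof.* Put $\kappa=\epsilon^4/64$ and draw $m=\lceil(k+5)/\kappa\rceil$ samples from $p$. List every union of at most $k$ sampled supports that has size at most $k$. There are at most $(em/k)^k$ such unions.

Let $V^*$ be optimal, with support $S^*$. Let $S$ be the union of the sampled supports contained in $S^*$. Then $S$ is listed, and no sample lies in $\mathcal P_{S^*}\setminus\mathcal P_S$. By a union bound over subsets of $S^*$,
$$p(\mathcal P_{S^*}\setminus\mathcal P_S)\le\kappa$$
except with probability $2^ke^{-\kappa m}<0.01$.

Let $A$ be the truncation of $V^*$ to $\mathcal P_S$. The difference $V^*-A$ satisfies $\|V^*-A\|\le1$ and has Pauli support in $\mathcal P_{S^*}\setminus\mathcal P_S$. Thus $F_\Phi(V^*-A)\le\kappa$. Being a normalized partial trace of a unitary, $A$ is a contraction, and hence an average of unitaries on $S$. Since $\sqrt{F_\Phi}$ is a seminorm, one of these unitaries satisfies $\sqrt{F_\Phi(V)}\ge\sqrt{F^*}-\sqrt\kappa$. Therefore $F_\Phi(V)\ge F^*-2\sqrt\kappa$. ∎

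**Lemma 4** (Estimating a block). *Let $D=2^{|S|}$. In time $\mathrm{poly}(n,D,1/\epsilon,\log(1/\delta))$ one can find $\rho'_S$ such that, with probability at least $1-\delta$,*
$$\rho_S'\succeq0,\qquad \mathrm{tr}_1\rho_S'\preceq I/D,\qquad\|\rho_S'-\rho_S\|_F\le\epsilon^2/16.$$

*Proof.* Estimate the Fourier coefficients to obtain a Hermitian $\tilde\rho$ with $\|\tilde\rho-\rho_S\|_F\le\xi=\epsilon^2/(64D^2)$. Set
$$\rho'_S=\frac{\tilde\rho+\xi I}{1+2\xi D^2}.$$
The inequalities $0\preceq\tilde\rho+\xi I\preceq\rho_S+2\xi I$ give the first two properties. The error is at most $\xi+\xi D+2\xi D^2\le4\xi D^2$. ∎

Define the *size* of an ellipsoid $\{Tx:|x|\le1\}$ to be $\|T\|_F^2$.

**Lemma 5** (Covering an ellipsoid). *An ellipsoid of size at most $s$ can be covered by $2^{O(1+s/r^2)}$ balls of radius $r$. Their centres can be listed in polynomial time per centre.*

*Proof.* A complex ellipsoid is a real one of twice the size, so we work over $\mathbb R$. Put $d=\lceil4s/r^2\rceil$ and use the principal axes in decreasing order of length. All semiaxes after the first $d$ have length at most $r/2$, so deleting those coordinates moves a point by at most $r/2$.

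Round the other coordinates towards zero to multiples of $r/(2\sqrt d)$. This moves the point by at most another $r/2$. By Cauchy–Schwarz, the point has $\ell_1$ norm at most $\sqrt s$. The resulting vector of integer multiples therefore has $\ell_1$ norm at most $d$. There are at most $2^d\binom{2d}{d}\le8^d$ such vectors. ∎

## 4 Agnostic Unitary Estimation (AUE)

When the unknown process is unitary, the only expensive step is choosing the support.

**Theorem 1** (AUE of unitary juntas). *Suppose that the unknown process is unitary.*

1. *The class $\mathcal J_{n,k}$ has a proper learner running in time $\mathrm{poly}(n)(1/\epsilon)^{O(k)}$.*
2. *Under quantum ETH, it has none running in time $f(k)(n/\epsilon)^{o(k)}$ for any computable $f$. This holds even if the output may be any superoperator acting on at most $k$ qubits.*

*Proof.* For the first part, apply Lemma 3, and then Lemma 4 to each listed set, with total failure probability at most $0.02$. Each $\rho_S$ has rank at most one, so the second eigenvalue of $\rho'_S$ is at most $\epsilon^2/16$. Let $|v(K)\rangle$ be a top eigenvector of $\rho'_S$, and let $U_S$ be a polar factor of $K$. Then $U_S$ maximizes $F_{\rho'_S}$ over unitaries up to $\epsilon^2/16$. Return the $U_S$ with the largest value of $F_{\rho'_S}(U_S)$. Its fidelity is at least $F^*-\epsilon^2/4-3\epsilon^2/16$, which suffices by (2.1).

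For the second part, take a graph $([n],E)$ and put
$$U=\exp\Big(i\theta\sum_{\{a,b\}\in E}Z_aZ_b\Big),\qquad\theta=n^{-5}.$$
A query to $U$ can be simulated efficiently. For a set $S$, let $m_S$ count the edges not contained in $S$. Let $h(x)=\sum x_ax_b$, where the sum is over those edges and $x\in\{\pm1\}^n$.

Choose uniform $x,x'$ that agree on $S$ and are otherwise independent. Since $\mathbb E[h(x)\mid x_S]=0$, we have $\mathbb E(h(x)-h(x'))^2=2m_S$. The Pauli weight of $U$ on $S$ is therefore
$$w_S=p(\mathcal P_S)=\mathbb E\cos\big(\theta(h(x)-h(x'))\big)=1-\theta^2m_S+O(\theta^4n^8).$$
A superoperator $\Psi$ acting on $S$ has no Fourier coefficients outside $\mathcal P_S\times\mathcal P_S$. Hence
$$d_F(U,\Psi)^2\ge\tfrac12(1-w_S^2)=\theta^2\big(m_S+O(n^{-2})\big).$$
Conversely, keeping only the edges inside $S$ gives a unitary junta with fidelity $|\mathbb Ee^{i\theta h}|^2$. The same expansion, with $x,x'$ fully independent, shows that its squared distance from $U$ is $\theta^2(m_S+O(n^{-2}))$.

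Run the learner with $\epsilon=\theta^2/6$. Its squared error is at most $\mathsf{opt}^2+\theta^2/2$. For large $n$, its support must therefore minimize the integer $m_S$ among sets of size at most $k$. This decides $k$-Clique in time $f(k)n^{o(k)}$. ∎

The lower bound also applies to the class of $k$-junta channels, since enlarging the class cannot increase $\mathsf{opt}$.

## 5 Agnostic Process Tomography (APT)

### 5.1 Unitary $k$-juntas

For an unknown channel, we must also optimize over the unitaries on each candidate support. The next lemma does this.

**Lemma 6** (Optimizing over unitaries). *Let $\rho\succeq0$ satisfy $\mathrm{tr}_1\rho\preceq I/D$, and let $b,\eta>0$. In time $\mathrm{poly}(D,1/\eta)\,2^{O(b^4/\eta)}$ one can find a unitary $U$ such that $F_\rho(U)\ge F_\rho(V)-\eta$ for every unitary $V$ with $\|\rho-v(V)\|_F\le b$.*

We first use it to build the learner.

> **Algorithm 1: Proper learning of unitary juntas when $\mathsf{opt}\le\Delta$**
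>
> 1. List candidate supports using Lemma 3. If $n=k$, list only $[k]$.
> 2. Compute $\rho'_S$ for each listed $S$ using Lemma 4.
> 3. For each $S$ and each $r=2^j\epsilon/2\le2\Delta+\epsilon$ with $j=0,1,\dots$, apply Lemma 6 to $\rho'_S$ with $b=2r$ and $\eta=\epsilon r/4$.
> 4. Among the resulting pairs $(S,U)$, return one that maximizes $F_{\rho'_S}(U)$.

**Theorem 2** (Proper APT of unitary juntas). *Given $\Delta\in[\mathsf{opt},1]$, Algorithm 1 is a proper learner for $\mathcal J_{n,k}$ running in time*
$$\mathrm{poly}(n)\,(1/\epsilon)^{O(k)}\,2^{O(\Delta^3/\epsilon)}.$$
*For $\mathsf U_k$, its running time is $\mathrm{poly}(2^k,1/\epsilon)\,2^{O(\Delta^3/\epsilon)}$. The choice $\Delta=1$ is always valid.*

*Proof.* Choose the failure probabilities so that Steps 1 and 2 succeed with probability at least $0.98$, and condition on this. Put $\omega=\mathsf{opt}+\epsilon/2$. By Lemma 3 and (2.1), some unitary $V$ on a listed set $S$ has $d_F(\Phi,V\otimes I)\le\omega$. Some $r$ in Step 3 lies in $[\omega,2\omega]$. Passing to a block does not increase the Frobenius norm, so
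$$\|\rho'_S-v(V)\|_F\le\sqrt2\,\omega+\epsilon^2/16\le2r.$$
By Lemma 6, the returned unitary has fidelity at least $F_\Phi(V\otimes I)-\epsilon r/4-\epsilon^2/8$. This loss is at most $\epsilon\omega$. The squared error is therefore at most $\omega^2+\epsilon\omega\le(\mathsf{opt}+\epsilon)^2$. Every call to Lemma 6 has $b^4/\eta=O(1+\Delta^3/\epsilon)$, which gives the running time. ∎

*Proof of Lemma 6.* Write the spectral decomposition as $\rho=\sum_{i\ge0}v(K_i)$, where the $K_i$ are orthogonal and $\lambda_i=\|K_i\|^2$ is nonincreasing. The hypothesis gives $\sum_iK_i^\dagger K_i\preceq I$, and in particular $\sum_i\lambda_i\le1$. Define the linear map $z(A)=(\langle K_i,A\rangle)_i$, so that $F_\rho(A)=|z(A)|^2$.

For a vector $c$, let $U_c$ be a polar factor of $\sum_ic_iK_i$. It maximizes $\mathrm{Re}\,c^\dagger z(U)$ over unitaries. Thus, for any unitary $V$,
$$F_\rho(U_c)\ge2\,\mathrm{Re}\,c^\dagger z(U_c)-|c|^2\ge2\,\mathrm{Re}\,c^\dagger z(V)-|c|^2=F_\rho(V)-|c-z(V)|^2.$$
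It therefore suffices to list a vector $c$ within $\sqrt\eta$ of $z(V)$, for some choice of the phase of $V$, and to return the best candidate.

If $b>1/10$, apply Lemma 5 to $\{z(A):\|A\|\le1\}$. This ellipsoid has size at most $1=O(b^4)$. From now on, assume $b\le1/10$ and fix $V$ as in the statement.

*The leading Kraus operator.* We have $\lambda_0\ge1-b$, so $\sum_{i\ge1}\lambda_i\le b$. Choose the phase of $V$ so that $a=\langle K_0,V\rangle\ge0$. Applying $\rho-v(V)$ to $|v(K_0)\rangle$ gives $\|\lambda_0K_0-aV\|\le b$. Hence
$$1\ge a\ge\lambda_0^{3/2}-b\ge1-\tfrac52b,\qquad \|K_0-V\|\le(1-\lambda_0)+b+(1-a)\le5b.$$
Let $K_0=U_0Q$ be a polar decomposition, and let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalue below $1/2$. Since $\|Q-I\|=\|K_0-U_0\|\le5b$, we have $\|\Pi\|\le10b$.

We include $U_0$ among the candidates. If $\lambda_0<1-b$ or $\|\Pi\|>10b$, then no admissible $V$ exists and we simply return $U_0$. We may also assume $F_\rho(V)\ge F_\rho(U_0)$.

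*The correction.* Let $z_\perp$ be $z$ with coordinate $0$ set to zero. Since $z_\perp(K_0)=0$,
$$|z_\perp(V)|^2\le\lambda_1\|V-K_0\|^2\le25b^3.$$
Put $a_0=\langle K_0,U_0\rangle\ge a\ge1/2$. From $a_0^2\le F_\rho(U_0)\le F_\rho(V)\le a^2+25b^3$, we get $a_0-a\le25b^3$.

Let $E=V-U_0$. Direct expansion gives $\|EQ^{1/2}\|^2=2(a_0-a)$. Using $I-\Pi\preceq2Q$ and $\|E\|_\infty\le2$, we obtain
$$\|E(I-\Pi)\|^2\le100b^3,\qquad\|E\Pi\|^2\le400b^2.$$

*Three ellipsoids.* With $e_0$ the zeroth basis vector,
$$z(V)-z(U_0)=(a-a_0)e_0+z_\perp(E(I-\Pi))+z_\perp(E\Pi).$$

* The first term lies in a segment of size $625b^6$.
* The second lies in $\{z_\perp(A):\|A\|^2\le100b^3\}$, which has size $100b^3\sum_{i\ge1}\lambda_i\le100b^4$.
* The third lies in $\{z_\perp(A\Pi):\|A\|^2\le400b^2\}$. Because $\sum_iK_i^\dagger K_i\preceq I$, this has size
$$400b^2\sum_{i\ge1}\|K_i\Pi\|^2\le400b^2\|\Pi\|^2=O(b^4).$$

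All three ellipsoids can be computed from $\rho$ and $b$. Cover each at radius $\sqrt\eta/3$ using Lemma 5, and list all sums of $z(U_0)$ with one centre from each cover. The list has $2^{O(1+b^4/\eta)}$ elements, and one of them is within $\sqrt\eta$ of $z(V)$. ∎

We now show that the exponent is optimal. A *dephasing channel* multiplies its input entrywise by a positive semidefinite matrix with unit diagonal.

**Theorem 3** (Lower bound in the accuracy). *Assume quantum Gap-ETH. There is $c>0$ such that, for every fixed $\Delta\in(0,1]$, no proper learner for $\mathsf U_k$ runs in time*
$$\mathrm{poly}(2^k,1/\epsilon)\,2^{c\Delta^3/\epsilon}.$$
*This holds even for dephasing channels within $d_F$-distance $\Delta$ of the identity, with $k\le\log_2(1/\epsilon)$.*

*Proof.* Let $M\in[9N,18N)$ be a power of two. Let $P$ be the orthogonal projector onto the subspace $L$ of Lemma 2, and set
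$$G=P+\mathrm{diag}(1-P_{11},\dots,1-P_{MM}).$$
Let $\theta\le1/2$ be a power of $1/2$, and put $D=2^k=M/\theta$. Let $\Pi_0$ project onto the first $D-M$ basis states, and let $J$ be the all-ones matrix on them. Define $\Psi$ to be entrywise multiplication by $J\oplus G$. This is a dephasing channel.

For a contraction $A$, let $z$ be the vector of its last $M$ diagonal entries. Then $|z_j|\le1$ for all $j$, and
$$F_\Psi(A)=|\langle\Pi_0,A\rangle|^2+\frac{z^\dagger Gz}{D^2},\qquad|\langle\Pi_0,A\rangle|\le1-\theta.\tag{5.1}$$
Put
$$F_0=(1-\theta)^2+\frac{2M-\dim L}{D^2}.$$

If $\varphi$ is satisfiable, take $z\in L\cap\{1,-1,i\}^M$. The unitary $I\oplus\mathrm{diag}(z)$ has fidelity exactly $F_0$.

Suppose instead that every assignment violates at least $\mu N$ clauses, and put $\zeta=10^{-4}\mu/18$. For any $z$ with entries in the unit disc, the vector $y=Pz$ satisfies $\sum_j|y_j|\ge|z^\dagger y|=|y|^2$. Lemma 2 gives
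$$\zeta M\le\sum_j(|y_j|-1)^2\le M-|y|^2.$$
Consequently,
$$z^\dagger Gz\le2M-\dim L-\zeta M.\tag{5.2}$$
Every contraction therefore has $F_\Psi(A)\le F_0-g$, where $g=\zeta\theta^2/M$.

Now choose $\theta\in(\Delta^2/4,\Delta^2/2]$. By (2.1) and (5.1),
$$d_F(\Psi,I)^2\le1-(1-\theta)^2\le\Delta^2.$$
Apply Lemma 1 with $\epsilon=g/(6\Delta)\le\Delta$. Then $2^k\le1/\epsilon=O_\Delta(N)$ and $\Delta^3/\epsilon\le96M/\zeta$. The assumed learner solves the gap problem in time $\mathrm{poly}(N)\,2^{O(cN)}$, where the constant in the exponent does not depend on $\Delta$. For small enough $c$, this contradicts quantum Gap-ETH. ∎

### 5.2 A threshold in diamond distance

The hard channel above damages a small subspace severely. The next theorem locates the worst-case noise strength at which hardness begins. The learner's error is still measured in $d_F$.

**Theorem 4** (Threshold at one half). *Let $0<\gamma<1/2$, and consider proper learners for $\mathsf U_k$.*

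1. *If $\Phi$ is promised to be within diamond distance $1/2-\gamma$ of some unknown unitary, then time $\mathrm{poly}(2^k,1/\epsilon,1/\gamma)$ suffices.*
2. *Assume quantum Gap-ETH. There is $c>0$ such that, for each fixed $\gamma$, time $\mathrm{poly}(2^k,1/\epsilon)\,2^{c\gamma^4/\epsilon}$ does not suffice for channels within diamond distance $1/2+\gamma$ of a known unitary.*

*Proof of part 1.* Put $D=2^k$ and $\rho=v(\Phi)$. Consider the semidefinite program
$$s=\max\{\mathrm{tr}(\rho\sigma):\sigma\succeq0,\ \mathrm{tr}_1\sigma=I/D\}.$$
Every unitary gives a feasible point, so $s\ge F^*$. The point $I/D^2$ is strictly feasible. By strong duality, there is a Hermitian $Y$ such that
$$H=I\otimes Y-\rho\succeq0,\qquad \mathrm{tr}\,Y/D=s.$$
Taking a partial trace gives $Y\succeq I/D^2$. For feasible $\sigma$, we have $\mathrm{tr}(H\sigma)=s-\mathrm{tr}(\rho\sigma)$.

The matrix
$$\rho_Y=(I\otimes Y^{-1/2})\,\rho\,(I\otimes Y^{-1/2})\preceq I$$
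is a positive multiple of the output of $\Phi\otimes\mathcal I$ on a pure state. By the promise, that output is within trace distance $1/2-\gamma$ of a pure state. Its largest eigenvalue is thus at least $1/2+\gamma$, and its second is at most $1/2-\gamma$. It follows that the second eigenvalue of $\rho_Y$ is at most $1-2\gamma$.

Since $H=(I\otimes Y^{1/2})(I-\rho_Y)(I\otimes Y^{1/2})$, the quadratic form of $H$ is at least $2\gamma/D^2$ on the unit vectors of a hyperplane. So the second smallest eigenvalue of $H$ is at least $2\gamma/D^2$.

The learner estimates $\rho$ and solves the program with the estimated objective. It obtains a feasible $\sigma$ with
$$\mathrm{tr}(\rho\sigma)\ge s-\beta,\qquad\beta=\frac{\gamma\epsilon^4}{32D^2}.$$
This takes time $\mathrm{poly}(D,1/\beta)$ by Section 2.2 and the ellipsoid method [19]. The latter applies because the feasible set lies in the unit ball and contains, within its affine hull, the ball of radius $D^{-2}$ about $I/D^2$. The learner then takes a unit top eigenvector $|v(A)\rangle$ of $\sigma$ and returns a polar factor $U$ of $A$.

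Put $\nu=\beta D^2/(2\gamma)=\epsilon^4/64$. Since $\mathrm{tr}(H\sigma)\le\beta$, the state $\sigma$ has weight at least $1-\nu$ on the lowest eigenvector of $H$. Its top eigenvalue is therefore at least $1-\nu$, and $\|\sigma-v(A)\|_1\le2\nu$. Let $s_j$ be the singular values of $A$. Taking a partial trace gives
$$\|A-U\|^2=\frac1D\sum_j(s_j-1)^2\le\frac1D\sum_j|s_j^2-1|\le2\nu.$$
Hence $F_\Phi(U)\ge s-\beta-2\nu-2\sqrt{2\nu}\ge F^*-\epsilon^2$, which suffices by (2.1). ∎

*Proof of part 2.* Decreasing $\gamma$ by at most a factor of two, we may assume that it is rational. Take $\Psi$ from the proof of Theorem 3, now with $\theta\in(\gamma^2/2,\gamma^2]$. Let $X$ flip the first qubit, put $q=1/2-\gamma$, and define
$$\Phi=(1-q)\Psi+q\,X(\cdot)X.$$
Then $d_\diamond(\Phi,X)\le1/2+\gamma$. We show that overlap with $X$ never compensates for the overlap lost with $\Pi_0$.

Fix a unitary $U$, with its phase chosen so that $\langle\Pi_0,U\rangle=(1-\theta)a$ for some $a\in[0,1]$. The matrix $E=U-a\Pi_0$ satisfies
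$$\|E\Pi_0\|^2=\|\Pi_0E\|^2=(1-\theta)(1-a^2).$$
Let $\Pi_1=I-\Pi_0$. All basis states in its range have first qubit $1$, so $X\Pi_1=\Pi_0X\Pi_1$. Also $\langle X,\Pi_0\rangle=0$. Therefore
$$|\langle X,U\rangle|=|\langle X\Pi_0,E\Pi_0\rangle+\langle X\Pi_1,\Pi_0E\rangle|\le\big(\sqrt{1-\theta}+\sqrt\theta\big)\sqrt{(1-\theta)(1-a^2)}.$$
We have $\sqrt{\theta/(1-\theta)}\le2\gamma$ and $q(1+2\gamma)^2\le1-q$. Thus
$$q|\langle X,U\rangle|^2\le(1-q)(1-\theta)^2(1-a^2).$$
Combining this with (5.1) gives
$$F_\Phi(U)\le(1-q)\Big((1-\theta)^2+\frac{z^\dagger Gz}{D^2}\Big).$$

If $\varphi$ is satisfiable, then $F^*\ge(1-q)F_0$. In the other case, (5.2) gives $F^*\le(1-q)(F_0-g)$. The gap is at least $g/2$. Apply Lemma 1 with $\Delta=1$ and $\epsilon=g/12$. Since $\gamma^4/\epsilon\le48M/\zeta$, we reach the same contradiction as in Theorem 3. ∎

### 5.3 Dependence on the number of qubits

Tomography followed by a search over a grid of matrices properly learns $\mathsf U_k$ in time $(2^k/\epsilon)^{O(4^k)}$. At accuracy inverse polynomial in the dimension, this is nearly optimal.

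**Theorem 5** (Lower bound in $k$). *Assume quantum ETH. There is a constant $C_0$ such that no proper learner for $\mathsf U_k$ with $\epsilon=2^{-12k}$ runs in time $O\big(2^{4^{k-C_0\sqrt k}}\big)$.*

*Proof.* Behrend [12] constructs, in time $\mathrm{poly}(q)$, a set $W\subseteq[q]$ of size $q\,2^{-O(\sqrt{\log q})}$ in which $s_1+s_2=2s$ forces $s_1=s_2=s$. Choose $q=\sqrt N\,2^{O(\sqrt{\log N})}$ so that $M=q|W|\ge9N$. Take $L\subseteq\mathbb C^M$ from Lemma 2, and index its coordinates by $(a,s)\in[q]\times W$.

Put $m=3q$. For $x\in\mathbb C^M$, define the $m\times m$ matrices
$$A(x)=\sum_{a,s}x_{a,s}|a\rangle\langle a+s|,\qquad B(x)=\sum_{a,s}x_{a,s}|a+2s\rangle\langle a+s|.$$
Each term in the $(a,a+2s)$ entry of $A(x)B(x)^\dagger$ comes from some $s_1,s_2\in W$ with $s_1+s_2=2s$. Hence
$$\big(A(x)B(x)^\dagger\big)_{a,a+2s}=|x_{a,s}|^2.\tag{5.3}$$

Let $D=2^k$ be the least power of two that is at least $4m+1$. Let $\mathcal L$ be the linear space of $D\times D$ matrices whose first $2m+1$ rows have the form
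$$\begin{pmatrix}A(x)&wI&*&0&0\\B(x)&C&0&*&0\\0&0&0&0&2m^2w\end{pmatrix},$$
followed by zero columns. Here $x\in L$ and $w\in\mathbb C$. The $m\times m$ matrix $C$ satisfies $C_{a+2s,a}=-w$ for all $(a,s)$. The other entries of $C$, the two $m\times m$ blocks marked $*$, and all remaining rows are unrestricted.

*Satisfiable formulas.* Let $z\in L$ have all entries of modulus one. Put
$$w=\frac1{2m^2},\qquad x=wz,\qquad C=-\frac{BA^\dagger}{w}.$$
By (5.3), $C$ has the required entries. Also $AB^\dagger+wC^\dagger=0$, so the first two block rows are orthogonal. Each of $A$, $B$, $C$ and $wI$ has operator norm at most $1/2$. We can therefore fill the starred blocks with
$$(I-AA^\dagger-w^2I)^{1/2}\qquad\text{and}\qquad(I-BB^\dagger-CC^\dagger)^{1/2}.$$
The first $2m+1$ rows are now orthonormal, and they extend to a unitary in $\mathcal L$.

*Unsatisfiable formulas.* Put $\beta=1/(1500m^4)$. Suppose that $\|U-T\|_\infty\le\beta$ for a unitary $U$ and some $T\in\mathcal L$. Every entry of $TT^\dagger-I$ has modulus at most $3\beta$. By (5.3), this gives
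$$\big|4m^4|w|^2-1\big|\le3\beta,\qquad\big||x_{a,s}|^2-|w|^2\big|\le3\beta.$$
The vector $z=2m^2x\in L$ then satisfies $\big||z_j|^2-1\big|\le15m^4\beta=0.01$ for all $j$. This contradicts Lemma 2. Every unitary thus has $\min_{T\in\mathcal L}\|U-T\|^2\ge\beta^2/D$.

*The channel.* Let $P$ project onto $\{|v(T)\rangle:T\in\mathcal L\}$. Define
$$R=\frac ID-\frac{\mathrm{tr}_1P}{D^2}\succeq0,\qquad\rho=\frac P{D^2}+\frac ID\otimes R.$$
Then $\rho\succeq0$ and $\mathrm{tr}_1\rho=I/D$, so $\rho$ is the Choi state of a channel. For every unitary $U$,
$$F_\rho(U)=\frac1{D^2}\Big(1+\mathrm{tr}\,R-\min_{T\in\mathcal L}\|U-T\|^2\Big).$$
The two cases are separated by a gap of $\beta^2/D^3=\Omega(2^{-11k})$. For large $k$, Lemma 1 applies with $\Delta=1$ and $\epsilon=2^{-12k}$. Finally, $N\ge4^{k-O(\sqrt k)}$. For large enough $C_0$, the assumed learner would decide satisfiability in time $2^{o(N)}$. ∎

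### 5.4 Clifford + T circuits

For Clifford circuits with at most $t$ T gates, the improper APT algorithm of [1] runs in time $\mathrm{poly}(n)(2^t/\epsilon)^{O(\log(1/\epsilon))}$. Its error is bounded there by $2^{1/4}\sqrt{\mathsf{opt}}+\epsilon$. It is in fact 1-agnostic, because (2.1) holds with any pure state in place of $v(U)$; see also [20] on this question. We show that a proper learner cannot have both this guarantee and this running time.

We use a version of the dirty-qubit technique of Low, Kliuchnikov and Schaeffer [14]. We include a proof because we need the circuit to use no initialized ancillas.

**Lemma 7** (Diagonal unitaries with few T gates). *Let $V$ be a diagonal $k$-qubit unitary with entries in $\{1,-1,i\}$. Then $V\otimes I$, with $O(2^{k/2})$ additional qubits, is exactly a Clifford circuit with $O(2^{k/2})$ T gates.*

*Proof.* It suffices to implement the phases $(-1)^f$ and $i^f$ for Boolean functions $f$.

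Split the input into halves $x,y$. Use two extra registers $a,b$, whose bits are indexed by the possible values of $x$ and $y$. A tree of controlled swaps moves $a_x$ to a fixed position. Flipping that position and undoing the swaps gives an operation $O_1$ that flips $a_x$, using $O(2^{k/2})$ T gates. Similarly, let $O_2$ flip $b_y$.

Let $Q$ be the Clifford operation with phase $(-1)^{\sum_{x',y'}f(x',y')a_{x'}b_{y'}}$. The sequence $Q,O_1,Q,O_2,Q,O_1,Q,O_2$ restores both registers. By bilinearity, its total phase is $(-1)^{f(x,y)}$, whatever their contents.

For $i^f$, take one more bit $d$ and implement $(-1)^{df}$ as above. Conjugating by a Hadamard on $d$ gives $O_f:d\mapsto d\oplus f$. Let $S=\mathrm{diag}(1,i)$ act on $d$. The sequence $S^\dagger,O_f,S,O_f$ has phase $i^{(d\oplus f)-d}=i^f(-1)^{df}$. One more application of $(-1)^{df}$ leaves $i^f$. ∎

**Corollary 1** (Proper APT of Clifford + T circuits). *Assume quantum Gap-ETH. No proper learner of arbitrary channels by $n$-qubit Clifford circuits with at most $t$ T gates runs in time $2^{O(n)+o(t^2+1/\epsilon)}$.*

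*Proof.* Take $\Psi$ from the proof of Theorem 3 with $\theta=1/2$. Let the unknown channel be $\Psi\otimes\mathcal I$, with the additional qubits required by Lemma 7. We may take $n=O(\sqrt N)$ and $t=\Theta(\sqrt N)$.

If $\varphi$ is satisfiable, Lemma 7 gives a member of the class with fidelity $F_0$. In the other case, every $n$-qubit unitary $U$ satisfies $F_{\Psi\otimes\mathcal I}(U)=F_\Psi(A)$, where $A$ is its normalized partial trace over the additional qubits. Since $A$ is a contraction, this is at most $F_0-g$.

Apply Lemma 1 with $\Delta=1$ and $\epsilon=g/6=\Theta(1/N)$. The assumed learner would solve the gap problem in time $2^{o(N)}$. ∎

On these instances, the improper algorithm of [1] takes time $2^{O(t\log t)}$, while quantum Gap-ETH requires time $2^{\Omega(t^2)}$ of a proper learner.

## References

[1] C. Wadhwa, L. Lewis, E. Kashefi, M. Doosti. Agnostic process tomography. *PRX Quantum* 6, 040371, 2025. arXiv:2410.11957.

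[2] T. Chen, S. Nadimpalli, H. Yuen. Testing and learning quantum juntas nearly optimally. *SODA*, 2023.

[3] Z. Bao, P. Yao. On testing and learning quantum junta channels. *COLT*, 2023.

[4] A. Dutt, D. Jacobs, J. Jeang, S. Mehraban, V. Podolskii. Learning Clifford-structured quantum unitaries and Hamiltonians. arXiv:2608.09912, version of December 2026.

[5] C. D.-Y. Lee, J. Watrous. Detecting mixed-unitary quantum channels is NP-hard. *Quantum* 4, 2020.

[6] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13, 2017.

[7] A. Bakshi et al. Learning the closest product state. *STOC*, 2025.

[8] A. Carignan-Dugas, M. Alexander, J. Emerson. A polar decomposition for quantum channels (with applications to bounding error propagation in quantum circuits). *Quantum* 3, 2019.

[9] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *Journal of the ACM* 62, 2015.

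[10] K. Audenaert, B. De Moor. Optimizing completely positive maps using semidefinite programming. *Physical Review A* 65, 030302, 2002.

[11] A. S. Bandeira, N. Boumal, A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Mathematical Programming* 163, 2017.

[12] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.

[13] I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, 1978.

[14] G. H. Low, V. Kliuchnikov, L. Schaeffer. Trading T gates for dirty qubits in state preparation and unitary synthesis. *Quantum* 8, 2024.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

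[17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[18] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.

[19] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.41, 2026.
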